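# Optimal Estimation of the Maximizer of a Measurable Regression Function under an Unknown Error Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract:** The best-r-point-average (BRPA) estimator locates the maximizer of a regression function without assuming continuity or knowing the error law. We determine how accurately this can be done when the design is random, with density bounded above and below. One estimator is constructed, whose only input is a bound, possibly infinite, on the oscillation of the function. Under the usual level-set conditions it is strongly consistent for every error law. Under power bounds on the level sets it attains, at confidence $1-n^{-2}$ and up to a constant factor, the minimax rate of the problem in which the error law is known. This is proved for supersmooth errors, such as normal, stable and Student errors. It is also proved for densities with finitely many algebraic singularities, such as uniform, gamma and Laplace densities, when the level sets fill a fixed fraction of the balls that bound them. BRPA is optimal if the upper endpoint of the errors is their most informative singularity. Under normal errors it is suboptimal for every choice of $r$.

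**Key words:** BRPA estimator, nonparametric regression, minimax rate, blind deconvolution, strong consistency

We study the regression model

$$Y_i=m(X_i)+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$

where $m$ is a measurable function on $D=[0,1]^d$ and the errors are i.i.d. with an unknown distribution $F$. The aim is to estimate the maximizer $x_0$ of $m$.

Smoothing and shape-constrained methods for this problem need regularity of $m$; see Müller [1], Shoung and Zhang [2] and Cai et al. [3]. Changchien [4] proposed instead the BRPA estimator $\hat x_0(r)$, the average of the design points that carry the $r$ largest responses. Chen et al. [5], Bai and Huang [6] and Bai et al. [7] studied its weak consistency and its rates, which depend on the right tail of $F$. Zhu and Gao [8] proved strong consistency for errors bounded above. For merely measurable $m$, Kohler et al. [9] estimated the maximal value consistently. These results do not say what accuracy is attainable without continuity, nor whether BRPA attains it.

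The difficulty is that low values of $m$ may occur arbitrarily near $x_0$. The responses in a small cube then have law $\mu*F$ with both factors unknown, and we must find the cube whose $\mu$ reaches highest. For known normal $F$, Goldenshluger and Tsybakov [10] and Brunel et al. [11] estimated the endpoint of $\mu$ with error about $(\log n)^{-1/2}$. The closest work is that of Carpentier et al. [12], who found the sharp rate $(\log n)^{-3/2}$ for the smallest mean of a normal vector when a fixed fraction of the means equal it. Our normal rate for unbounded $m$ has the same form, and our supersmooth lower bound adapts their Chebyshev moment matching.

In this paper we show that the known-$F$ rate can be reached without knowing or estimating $F$. We eliminate $F$ by the identity $\mu'*(\mu*F)=\mu*(\mu'*F)$, which is the cross relation of blind channel identification [13]. We also borrow dyadic localization from [3], a stopping rule of Lepski's type [14], and interval statistics from the work of Compton and Valiant [15] on location estimation.

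## 1 Main Results and Their Proofs

For a point, $|x|$ is the maximum norm. For a set, $|A|$ is Lebesgue measure. The constants $c,C>0$ may change from line to line and never depend on $n$ or on the member of the function class. Write $\bar F=1-F$ and $\omega=\sup\{y:F(y)<1\}$, let $\varphi$ be the characteristic function of $F$, and put

$$A(\delta)=\{x:m(x_0)-m(x)\le\delta\},\qquad \operatorname{rad}(\delta)=\sup_{x\in A(\delta)}|x-x_0|.$$

**A1** The maximizer $x_0$ is unique, and $m(x_0)-m\le M$ for a given $M\in[1,\infty]$. The value $M=\infty$ imposes no bound.

**A2** $|A(\delta)|>0$ for all $\delta>0$, and $\operatorname{rad}(\delta)\to0$ as $\delta\to0$.

**A3** $m(x_0)-m(x)\ge|x-x_0|^\tau/K$ on $D$, and $|A(\delta)|\ge\delta^a/K$ for $0<\delta\le1$. Here $\tau>0$, $K\ge1$ and, necessarily, $a\ge d/\tau$.

**B** The $X_i$ are i.i.d., independent of the errors, with density $g$ satisfying $0<g_0\le g\le g_1<\infty$ on $D$.

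Let $\mathcal M$ be the class of measurable functions satisfying A1 and A3. In the next two conditions $s\ge0$, and the statement must hold for some $\kappa\in(0,1]$ and all $L\ge1$.

**C1($s$)** $|\{t\in[-L^s,L^s]:|\varphi(t)|\ge e^{-L}\}|\ge\kappa L^s$.

**C2($s$)** $F$ is within $e^{-L}/\kappa$, in total variation norm, of an integrable function whose Fourier transform vanishes outside $[-L^s/\kappa,L^s/\kappa]$.

**C3** $F$ has a density $f$ whose support is an interval containing a finite set $\Sigma\ne\emptyset$. Outside every neighbourhood of $\Sigma$, $f$ is $C^\infty$, and $f$ and its derivatives are bounded and integrable. At each $z\in\Sigma$, for small $v\neq0$ of sign $\pm$,

$$f(z+v)=f_0(v)+|v|^{\beta(z)-1}f_\pm(v),\qquad\beta(z)>0.$$

Here $f_0,f_+,f_-$ are $C^\infty$, the leading term $|v|^{\beta(z)-1}f_\pm(0)$ is not a polynomial in $v$, and $f_0=f_+=0$ if $z=\omega$.

Under C3, put $\gamma(\omega)=\beta(\omega)$ if $\omega\in\Sigma$, put $\gamma(z)=\max\{\beta(z),2\beta(z)-1\}$ for the other $z\in\Sigma$, and let $\gamma=\min_\Sigma\gamma(z)$. The two rates of the paper are

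$$v_n=\Big(\frac{\ell_n^2}{\Gamma(\log n)}\Big)^{1/\tau},\qquad u_n=\Big(\frac{\log n}{n}\Big)^{1/(\tau(a+\gamma))}, \tag{2}$$

where

$$\ell_n=\begin{cases}1,&a=d/\tau,\\ \log\log n,&a>d/\tau,\end{cases}\qquad \Gamma(L)=\begin{cases}(L/\log L)^2,&M<\infty\text{ and }s<1,\\ L^{1+s},&\text{otherwise}.\end{cases}$$

An estimator $\tilde x$ *attains* a rate $t_n$ if $\sup_{\mathcal M}P(|\tilde x-x_0|>Ct_n)\le n^{-2}$ for large $n$. The rate is *unimprovable* if, for large $n$, every estimator satisfies $\sup_{\mathcal M}P(|\tilde x-x_0|\ge ct_n)\ge n^{-1/2}$, even one that knows $F$, $g$ and $\mathcal M$.

**The estimator.** For laws on the line, define the metric

$$\rho(P,P')=\sup_{I\text{ an interval}}\big|\sqrt{P(I)}-\sqrt{P'(I)}\big|.$$

Minkowski's inequality in $L^2(\pi)$ gives

$$\rho(P*\pi,P'*\pi)\le\rho(P,P')\quad\text{for every law }\pi. \tag{3}$$

Let $\mathcal P(u)$ be the set of laws on $[-u,0]$, or on $(-\infty,0]$ if $u=\infty$. Two laws $\nu,\nu'$ on $(-\infty,0]$ form a *$\delta$-pair* if $\nu'(-4\delta,0]=0$.

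We first describe how to select one cube from a finite family $\mathcal Q$. Let $Q$ contain $N_Q\ge1$ design points, and let $H_Q$ be the empirical law of their responses. Put $\eta=6(\log n/\min_QN_Q)^{1/2}$. A *fit* is a family $(\pi_Q)_{Q\in\mathcal Q}$ in $\mathcal P(M)$ such that

$$\rho(\pi_Q*H_{Q'},\,\pi_{Q'}*H_Q)<2\eta\quad\text{for all }Q,Q'\in\mathcal Q.$$

With $\sup\emptyset=0$, define two statistics:

- $V_Q(\delta)$ is the supremum of $\pi_Q[-\delta,0]$ over all fits.
- $\hat w(\delta)$ is the supremum of $\nu[-2\delta,0]$ over the $\delta$-pairs in $\mathcal P(2M)$ with $\rho(\nu*H_Q,\nu'*H_Q)<6\eta$ for all $Q\in\mathcal Q$.

The second statistic measures how much mass the noise can hide near the top of a law. Both are suprema of Borel functions over Polish spaces, hence universally measurable. Say that $Q$ *passes* $\delta$ if $V_Q(\delta)^2>\hat w(\delta)$. Try the levels $\delta=1,2^{-1},\dots,2^{-n}$ in this order, and select the cube with the longest initial run of passes. Ties are broken in a fixed order.

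Now let $x^{(0)}$ be the centre of $D$. At step $k\ge1$, apply this rule to the dyadic cubes of side $2^{-k}$ in $D$ whose centres are within $3\cdot2^{-k}$ of $x^{(k-1)}$. Let $x^{(k)}$ be the centre of the selected cube. Stop when $2^{dk}>n$ or one of the competing cubes has no design point. The estimator $\hat x_n$ is the last centre obtained. It uses none of $F,g,a,\tau,K$.

**Theorem 1** Assume B.

(i) Under A1 and A2, $\hat x_n\to x_0$ almost surely, for every $F$.

(ii) If $F$ satisfies C1($s$), then $\hat x_n$ attains $v_n$. Every $F$ satisfies C1($0$).

**Theorem 2** Assume B, and let $K\ge K_0(d,\tau,a,F)$.

(i) Under C1($s$) and C2($s$), the rate $v_n$ is unimprovable and $\hat x_n$ attains it.

(ii) Under C3, the rate $u_n$ is unimprovable. If $a=d/\tau$, then $\hat x_n$ attains it.

**Theorem 3** Assume B.

(i) Under C3 with $\omega\in\Sigma$ and $\gamma=\beta(\omega)$, the estimator $\hat x_0(r)$ with fixed $r$ attains $u_n$, for every $a\ge d/\tau$.

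(ii) Let $m(x)=-|x|^\tau$, which belongs to $\mathcal M$. For large $n$ and every $1\le r\le n$, we have $P(|\hat x_0(r)-x_0|\ge ct_n)\ge1/2$ in each of the following cases:

- (a) C3 holds, $\omega\in\Sigma$, and $t_n=n^{-1/(d+\tau\beta(\omega))}$.
- (b) $\bar F(y)\asymp y^b\exp(-Ay^q)$ as $y\to\infty$, with $A>0$ and $q>1$, and $t_n=(\log n)^{-s/\tau}$ with $s=1-1/q$. In this case C1($s$) holds, so $\hat x_n$ attains $v_n=o(t_n)$.
- (c) $\bar F(y+1)\ge c\bar F(y)$ for all $y$, and $t_n=1$.

**Remark 1** Under C3, with $\omega\in\Sigma$, $a=d/\tau$ and $K\ge K_0$, the theorems show that BRPA is rate optimal if and only if $\gamma=\beta(\omega)$. The case of C3 with $a>d/\tau$ is settled here only when $\omega\in\Sigma$ and $\gamma=\beta(\omega)$.

**Remark 2** In Theorem 2(i) the lower bound holds with probability $1/5$, so $v_n$ is also the minimax rate in probability. The statistics $V_Q$ and $\hat w$ are values of convex programs over measures. We make no claim about computing time.

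In the proofs we take $m(x_0)=0$, since the estimators are unchanged by a shift of the responses. Let $\mu_Q\in\mathcal P(M)$ be the law of $m(X)$ given $X\in Q$. Let $\Omega_n$ be the event that every dyadic cube with $|Q|\ge1/n$ satisfies

$$\rho(H_Q,\mu_Q*F)\le5\sqrt{\log n/N_Q}\ \text{ if }N_Q\ge1,\qquad N_Q\ge g_0n|Q|/2\ \text{ if }g_0n|Q|\ge32\log n.$$

For the empirical law $P_N$ of $N$ i.i.d. observations from $P$, the relative Vapnik–Chervonenkis inequalities [16, Theorem 5.1], applied to intervals, give $P(\rho(P_N,P)>x)\le32N^2e^{-Nx^2/4}$. We apply this conditionally on $\{i:X_i\in Q\}$, and use Chernoff's bound for $N_Q$. There are at most $2n$ cubes, so for large $n$

$$P(\Omega_n^c)\le2n(32n^{-17/4}+n^{-4})\le n^{-2}. \tag{4}$$

The population counterpart of $\hat w$ is

$$w(\delta,\eta)=\sup\big\{\nu[-3\delta',0]:\ \delta\le\delta'\le1,\ (\nu,\nu')\text{ a }\delta'\text{-pair in }\mathcal P(3M),\ \rho(\nu*F,\nu'*F)\le8\eta\big\}.$$

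It is nonincreasing in $\delta$ and nondecreasing in $\eta$. The first lemma shows that the selection rule is controlled by $w$, although it does not know $F$.

**Lemma 1** Suppose that $\Omega_n$ holds, and consider one step of the procedure. Let $\delta$ be one of the levels. If some $Q^*\in\mathcal Q$ has $p=\mu_{Q^*}[-\delta,0]$ with $p^3>w(\delta,\eta)$, then the selected cube $\hat Q$ meets $A(4\delta)$.

**Proof** We have $\rho(H_Q,\mu_Q*F)<\eta$ for all $Q\in\mathcal Q$. By (3), both $\mu_Q*H_{Q'}$ and $\mu_{Q'}*H_Q$ are at distance less than $\eta$ from $\mu_Q*\mu_{Q'}*F$. Thus $(\mu_Q)$ is a fit, and $V_{Q^*}(\delta')\ge p$ for each level $\delta'\ge\delta$.

Let $(\nu,\nu')$ be admitted in the definition of $\hat w(\delta')$. Then $(\nu*\mu_{Q^*},\nu'*\mu_{Q^*})$ is a $\delta'$-pair in $\mathcal P(3M)$, and

$$\rho(\nu*\mu_{Q^*}*F,\ \nu'*\mu_{Q^*}*F)<8\eta,\qquad(\nu*\mu_{Q^*})[-3\delta',0]\ge p\,\nu[-2\delta',0].$$

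Hence $p\,\hat w(\delta')\le w(\delta,\eta)<p^3$. So $Q^*$ passes every level $\delta'\ge\delta$, and therefore so does $\hat Q$.

It follows that some fit has $p'=\pi_{\hat Q}[-\delta,0]$ with $p'^2>\hat w(\delta)$. Since also $p^2>\hat w(\delta)$, we get $pp'>\hat w(\delta)$. Define two laws in $\mathcal P(2M)$ by

$$\nu=\mu_{Q^*}*\pi_{\hat Q},\qquad\nu'=\mu_{\hat Q}*\pi_{Q^*}.$$

The definition of a fit and (3) give

$$\rho(\nu*F,\nu'*F)<\eta+\rho(\pi_{\hat Q}*H_{Q^*},\pi_{Q^*}*H_{\hat Q})+\eta<4\eta.$$

Convolving with $\mu_Q$, we obtain $\rho(\nu*H_Q,\nu'*H_Q)<6\eta$ for every $Q$. If $\hat Q$ did not meet $A(4\delta)$, then $(\nu,\nu')$ would be a $\delta$-pair. This would give $\hat w(\delta)\ge\nu[-2\delta,0]\ge pp'$, a contradiction. ∎

The next two lemmas estimate $w$.

**Lemma 2** Under C1($s$) there are $c,L_0>0$ such that

$$w(\delta,e^{-L})\le6e^{-\ell}\quad\text{whenever}\quad L\ge L_0,\quad1\le\ell\le\frac{cL}{\log L},\quad\frac{\ell^2}{c\,\Gamma(L)}\le\delta\le1.$$

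In particular, for every $F$ and every $\delta\in(0,1]$, $w(\delta,\eta)\to0$ as $\eta\to0$.

**Proof** Let $(\nu,\nu')$ be a $\delta'$-pair admitted in $w(\delta,e^{-L})$. Put $\sigma=\nu-\nu'$, $\zeta=\sigma*F$ and $G(z)=\int e^{zu}\sigma(du)$. The function $G$ is analytic in $\operatorname{Re}z>0$, continuous up to the boundary, and bounded by $2$. We use the Poisson inequality

$$\log|G(\lambda)|\le\int\log|G(it)|\,\frac{\lambda\,dt}{\pi(\lambda^2+t^2)},\qquad\lambda>0. \tag{5}$$

Every interval has $|\zeta(I)|\le16e^{-L}$, and $y'\mapsto e^{-|y-y'|}$ is an average of indicators of intervals. Therefore

$$\int\frac{|G(it)\varphi(t)|^2}{\pi(1+t^2)}\,dt=\iint e^{-|y-y'|}\zeta(dy)\zeta(dy')\le32e^{-L}.$$

Let $T=(L/8)^s$ and $E=\{|t|\le T:|G(it)|\le e^{-L/8}\}$. The set of $t\in[-T,T]\setminus E$ with $|\varphi(t)|\ge e^{-L/8}$ has measure at most $64\pi T^2e^{-L/2}$. This is below $\kappa/2$ for large $L$. By C1($s$),

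$$|E\cap[-T',T']|\ge\kappa T'/2\qquad(1\le T'\le T).$$

Taking $T'=\min(\lambda,T)$ in (5) yields

$$|G(\lambda)|\le2\exp\Big(-\frac{\kappa L}{32\pi}\min(1,T/\lambda)\Big),\qquad\lambda\ge1. \tag{6}$$

When $M<\infty$ there is a second bound. Put $k=\lfloor L/(8\log L)\rfloor$, so that $e^{-L/8}\le k^{-k}$. The Taylor polynomial $P$ of $G(it)$ of degree less than $k$ satisfies $|G(it)-P(t)|\le2(3eM|t|/k)^k$. Hence $|P|\le3(3eM/k)^k$ on $E'=E\cap[-1,1]$.

Remez's inequality states that $\sup_J|P|\le(4|J|/|E'|)^k\sup_{E'}|P|$ for an interval $J\supset E'$. Take $J=[-R,R]$ with $R=\kappa k/(48e^2M)$, which exceeds $1$ for large $L$. On $J$ we get $|P|\le3e^{-k}$, and so $|G(it)|\le5e^{-k}$. Now (5) gives

$$|G(\lambda)|\le5\exp\big(-\tfrac k2\min(1,R/\lambda)\big). \tag{7}$$

By (6) and (7), in every case there is $c>0$ such that

$$|G(\lambda)|\le5\exp\big(-4c\min\{L/\log L,\ \Gamma(L)/\lambda\}\big),\qquad\lambda\ge1.$$

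At $\lambda=\ell/\delta'$ the right side is at most $5e^{-4\ell}$. Consequently

$$e^{-3\ell}\,\nu[-3\delta',0]\le\int e^{\lambda u}\nu'(du)+|G(\lambda)|\le6e^{-4\ell}.$$

The last assertion follows because continuity of $\varphi$ at $0$ gives C1($0$). ∎

Under C3, fix an integer $k>2\max_\Sigma\beta(z)+1$ and write $\nabla f(y)=f(y+\delta)-f(y)$. The primitive $F$ satisfies, for small $\delta$,

$$|\nabla^kF(y)|\le C\delta^k+C\sum_{z\in\Sigma}\delta^{\beta(z)}\big(1+|y-z|/\delta\big)^{\beta(z)-k}. \tag{8}$$

To see this, use the expansion in C3 directly within distance $2k\delta$ of $z$. Elsewhere, bound a $k$th difference by $\delta^k$ times the local supremum of the $k$th derivative. The same splitting gives, on a small fixed neighbourhood $U_z$ of $z$,

$$\int_{U_z}|\nabla^kf|\le C\delta^{\beta(z)},\qquad\int_{U_z}|\nabla^kf|^2\le C\delta^{2\beta(z)-1}\ \text{ if }\beta(z)\ge1. \tag{9}$$

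Outside these neighbourhoods, $\int|\nabla^kf|\le C\delta^k$.

**Lemma 3** Under C3, for each $p>0$ there is $c>0$ such that $w(\delta,\eta)<p$ whenever $0<\delta\le1$ and $\eta^2\le c\delta^\gamma$.

**Proof** Otherwise there are $\delta_i$-pairs with $\nu_i[-3\delta_i,0]\ge p/2$ and

$$\rho_i^2:=\rho(\nu_i*F,\nu_i'*F)^2=o(\delta_i^\gamma).$$

Lemma 2 forces $\delta_i\to0$. If $\omega\in\Sigma$ and $\gamma=\beta(\omega)$, the interval $(\omega-4\delta_i,\infty)$ gives $\rho_i^2\ge(p/2)\bar F(\omega-\delta_i)\ge c\delta_i^\gamma$, a contradiction.

In the remaining case, $\gamma=\max(\beta,2\beta-1)$ with $\beta=\min_\Sigma\beta(z)$. Let $z^*$ be the largest point of $\Sigma$ with exponent $\beta$. Every interval $I$ of length $\delta_i$ has $F(I)\le C\delta_i^{\min(\beta,1)}$. So, for $\sigma_i=\nu_i-\nu_i'$,

$$|(\sigma_i*F)(I)|\le C\rho_i\delta_i^{\min(\beta,1)/2}=o(\delta_i^\beta).$$

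Put $\Psi_i(x)=\delta_i^{-\beta}\nabla^kF(z^*+\delta_ix)$, with step $\delta_i$. It follows that

$$\int\Psi_i(x-u/\delta_i)\,\sigma_i(du)\to0\quad\text{for every }x. \tag{10}$$

Let $G_0$ be the primitive of the leading term at $z^*$ with $G_0(0)=0$, and let $\Psi$ be its $k$th difference with step $1$. The expansion in C3 shows that $\Psi_i\to\Psi$ locally uniformly. All singularities to the right of $z^*$ have exponents larger than $\beta$. Hence (8) gives

$$|\Psi_i(x)|\le C(1+|x|)^{\beta-k}+o(1)$$

uniformly on each half-line $[x_1,\infty)$. Thus the convergence is uniform on these half-lines, and $\Psi$ is continuous, integrable and vanishes at infinity. Moreover $\Psi\not\equiv0$. Otherwise, by homogeneity, all $k$th differences of $G_0$ would vanish and $G_0$ would be a polynomial.

Rescale $\nu_i$ and $\nu_i'$ by $u\mapsto u/\delta_i$, and pass to vague limits along a subsequence. Their difference $\sigma$ is a finite signed measure on $(-\infty,0]$ with $\sigma[-3,0]\ge p/2$. By (10), $\sigma*\Psi=0$. So the Fourier transform of $\sigma$ vanishes on an interval. Inequality (5) then makes its Laplace transform vanish, and $\sigma=0$. This is a contradiction. ∎

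**Proof of Theorem 1** Work on $\Omega_n$, and let $k$ satisfy $g_0n2^{-dk}\ge32\log n$. Suppose that for each $i\le k$ there is a level $\delta_i$ with

$$\operatorname{rad}(4\delta_i)\le2^{-i-1},\qquad p_i^3>w(\delta_i,\eta_i), \tag{11}$$

where

$$p_i=\frac{P(X\in A(\delta_i))}{3^d\max_{|Q|=2^{-di}}P(X\in Q)},\qquad\eta_i=6\Big(\frac{2\log n}{g_0n2^{-di}}\Big)^{1/2}.$$

We claim that $|x^{(i)}-x_0|\le2^{-i}$ for $i\le k$. This holds for $i=0$, so assume it for $i-1$. The cubes of side $2^{-i}$ that meet $A(\delta_i)$ have centres within $2^{-i}$ of $x_0$. There are at most $3^d$ of them, and all compete at step $i$. One of them has $\mu_Q[-\delta_i,0]\ge p_i$, and the tolerance at this step is at most $\eta_i$. By Lemma 1 the selected cube meets $A(4\delta_i)$, which proves the claim.

The later steps move the centre by at most $3\sum_{i>k}2^{-i}$ in total. Hence

$$|\hat x_n-x_0|\le4\cdot2^{-k}. \tag{12}$$

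(i) Fix $k$. By A2 we can choose fixed $\delta_1,\dots,\delta_k$ satisfying the first part of (11), and then each $p_i>0$. By Lemma 2 the second part holds for large $n$. Now use (4), (12) and the Borel–Cantelli lemma, and let $k\to\infty$.

(ii) Under A3, let $\delta_i$ be the largest power of $1/2$ with $4K\delta_i\le2^{-(i+1)\tau}$. For large $n$ it is one of the levels. Put $h=2^{-k}$. For $i\le k$ we have $\delta_i\ge c_1h^\tau$ and $p_i\ge c_1h^{a\tau-d}$. So (11) holds as soon as

$$\big(c_1h^{a\tau-d}\big)^3>w\Big(c_1h^\tau,\ C_1\sqrt{\log n/(nh^d)}\Big). \tag{13}$$

Take $h\in[C_2v_n,2C_2v_n]$ with $C_2\ge1$. For large $n$ the second argument of $w$ is at most $e^{-L}$, where $L=\frac13\log n$. Since $\log(1/v_n)=O(\log\log n)$, we can take $\ell=C_3\ell_n$ so that $6e^{-\ell}<(c_1v_n^{a\tau-d})^3$. Then choose $C_2$ so that $c_1h^\tau\ge\ell^2/(c\,\Gamma(L))$. Lemma 2 gives (13), and (4) and (12) finish the proof. ∎

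For the lower bounds we embed a pair of mixing laws in two functions of $\mathcal M$.

**Lemma 4** Let $F$ have a density $f$, and let $\theta\in(0,1]$ and $K\ge K_0(d,\tau,a,\theta)$. For small $\delta$, let $\nu,\nu'\in\mathcal P(M/2)$ satisfy $\nu\{0\}\ge\theta\delta^{a-d/\tau}$ and $\nu'(-\delta,0]=0$. Put $\Delta=\int(\sqrt{\nu*f}-\sqrt{\nu'*f})^2$. Then every estimator satisfies

$$\sup_{\mathcal M}P(|\tilde x-x_0|\ge\delta^{1/\tau})\ge\tfrac14\big(1-2^dg_1\delta^{d/\tau}\Delta\big)^{2n}.$$

**Proof** Put $t=\delta^{1/\tau}$. Let $z_0$ be the centre of $D$, let $z_1=z_0+(2t,0,\dots,0)$, and let $S_j=z_j+[-t,t)^d$. Put $m_0(x)=-\frac12\min_j|x-z_j|^\tau$. Divide each $S_j$ into $(2J+1)^d$ equal small cubes.

Under hypothesis $j\in\{0,1\}$, take $m=m_0+\xi$, with the following random $\xi$.

- Outside $S_0\cup S_1$, put $\xi=-\delta$.
- On the small cube centred at $z_j$, put $\xi=0$.
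- On every other small cube, put $\xi(x)=q(x_1'+U\bmod1)$. Here $x_1'\in[0,1)$ is the rescaled first coordinate, and the $U$ are independent uniform variables, one for each cube. The function $q$ is a quantile function of $\nu$ on $S_j$ and of $\nu'$ on $S_{1-j}$.

We check that $m\in\mathcal M$, with maximizer $z_j$. Clearly $-M\le m\le0=m(z_j)$. On $S_j$ we have $m\le-\frac12|x-z_j|^\tau$. Off $S_j$ we have $\xi\le-\delta$, so $m\le-\frac12 3^{-\tau}|x-z_j|^\tau$.

For $u\le\delta/2$, consider the cube $\{|x-z_j|\le(2u)^{1/\tau}\}$, on which $m_0\ge-u$. Either it lies in the central small cube, or whole small cubes fill at least $3^{-d}$ of it. Hence

$$|A(u)|\ge c\,\nu\{0\}\,u^{d/\tau}\ge c\theta u^a.$$

Monotonicity extends this bound, with a smaller constant, to $u\le C\delta$. For $C\delta<u\le1$, the set $A(u)$ contains $\{|x-z_0|\le u^{1/\tau}/2\}\setminus(S_0\cup S_1)$. Its volume is at least $u^{d/\tau}/2$ if $C$ is large. This proves A3.

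Let $J\to\infty$ with $n$ fixed. With probability tending to one, no small cube contains two design points and the central cube contains none. So the law of the data, averaged over $\xi$, tends in total variation to a product $P_j^{\otimes n}$. Under $P_j$, the variable $Y-m_0(X)$ has conditional law $\nu*F$ on $S_j$ and $\nu'*F$ on $S_{1-j}$. Elsewhere $P_0$ and $P_1$ agree.

Their Hellinger affinity $\alpha$ is therefore at least $1-2^dg_1\delta^{d/\tau}\Delta$. Since $|z_0-z_1|=2t$, Le Cam's two-point inequality bounds the larger error probability below by $\alpha^{2n}/4$. ∎

**Proof of Theorem 2** (i) The upper bound is Theorem 1(ii). For the lower bound, note that C2($s$) implies that $F$ has a density.

Take an integer $N\ge2$ and $0<\delta\le W$. Let $y_0,\dots,y_N$ be the extreme points of the Chebyshev polynomial $T_N$, transferred to $[-\delta-W,-\delta]$. Let $b_i$ be the values at $0$ of their Lagrange basis polynomials. Then $\sum b_iP(y_i)=P(0)$ for all polynomials of degree at most $N$. The $b_i$ alternate in sign, so

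$$\sum|b_i|=T_N(1+2\delta/W)\le\exp\big(2N\sqrt{\delta/W}\big).$$

Put $Z=\sum b_i^+=1+\sum b_i^-$. Let $\nu'$ have masses $b_i^+/Z$ at $y_i$. Let $\nu$ have masses $b_i^-/Z$ at $y_i$ and mass $1/Z$ at $0$. These laws lie in $\mathcal P(2W)$, their first $N$ moments agree, and $\nu\{0\}\ge\exp(-2N\sqrt{\delta/W})$.

Write $L=\log n$ and $T=(3L)^s/\kappa$. By C2($s$), $F$ is within $n^{-3}/\kappa$ of a function $f_*$ with spectrum in $[-T,T]$. Bernstein's inequality gives $\|f_*^{(N)}\|_1\le T^N\|f_*\|_1\le2T^N$. Taylor's formula and the matching moments yield

$$\Delta\le\|(\nu-\nu')*f\|_1\le2n^{-3}/\kappa+4(2eWT/N)^N.$$

We choose the parameters as follows.

- If $M=\infty$ or $s\ge1$, take $N=\lceil3L\rceil$ and $W=cL^{1-s}$ with $c$ small.
- If $M<\infty$ and $s<1$, take $N=\lceil4L/((1-s)\log L)\rceil$ and $W=1/4$.

In both cases, for large $n$, we have $2W\le M/2$, $\Delta\le Cn^{-3}$ and $N^2/W\asymp\Gamma(L)$.

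Finally put $\delta=W(b\ell_n/2N)^2$, where $b=1$ if $a=d/\tau$ and $b=(a-d/\tau)/2$ otherwise. Then $\delta\asymp v_n^\tau$, and eventually $\delta\le\min(W,L^{-1/2})$. Hence $\nu\{0\}\ge e^{-b\ell_n}\ge e^{-1}\delta^{a-d/\tau}$. Lemma 4 gives an error probability of at least $1/5$ for large $n$.

(ii) Let $a=d/\tau$. By Lemma 3, condition (13) holds once $nh^{d+\tau\gamma}\ge C\log n$. Taking $h\asymp u_n$ in (12) proves the upper bound.

For the lower bound, let $a\ge d/\tau$ be arbitrary, and let $k$ be as in (8). Let $J$ be binomial $(k,1/2)$. Let $B$ and $B'$ be the laws of $-\delta J$ given that $J$ is even and odd, respectively. Let $U$ be the uniform law on $[-\delta-\frac14,-\delta]$. Put

$$p=\tfrac12\delta^{a-d/\tau},\qquad\nu=pB+(1-p)U,\qquad\nu'=pB'+(1-p)U.$$

Then $\nu\{0\}=2^{-k}\delta^{a-d/\tau}$ and $|\nu*f-\nu'*f|=p\,2^{1-k}|\nabla^kf|$.

Near a singular point $z\ne\omega$, both densities are bounded below. Indeed, each is at least $2(F(y+\delta+\frac14)-F(y+\delta))$, and $F(z+\frac14)>F(z)$. Now use

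$$(\sqrt x-\sqrt{x'})^2\le\min\Big\{|x-x'|,\ \frac{(x-x')^2}{x+x'}\Big\}.$$

We apply the second bound near the points $z\ne\omega$ with $\beta(z)\ge1$, and the first bound elsewhere. By (9), $\Delta\le Cp\delta^\gamma$.

Lemma 4 now gives an error probability of at least $\frac14(1-C\delta^{a+\gamma})^{2n}$. For $\delta=c(\log n/n)^{1/(a+\gamma)}$ with $c$ small, this exceeds $n^{-1/2}$. ∎

The last lemma converts a light right tail into condition C1.

**Lemma 5** If $\bar F(y)\le C\exp(-cy^q)$ for $y\ge0$, with $q>1$, then C1($s$) holds with $s=1-1/q$.

**Proof** Put $\Phi(z)=Ee^{z\varepsilon}$ for $\operatorname{Re}z\ge0$. There is $B>0$ such that, for all $T\ge1$,

$$|\Phi|\le\exp(BT^{1/s})\ \text{ on }\{|z|\le T,\ \operatorname{Re}z\ge0\},\qquad\Phi(T/2)\ge\exp(-BT^{1/s}).$$

Seen from $T/2$, the diameter of this half-disc has harmonic measure $b_0>0$, an absolute constant. By comparison with the half-plane, a subset $E$ of the diameter has harmonic measure at most $2|E|/(\pi T)$.

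Put $B'=\max(1,6B/b_0)$ and $E=\{|t|\le T:|\varphi(t)|\ge\exp(-B'T^{1/s})\}$. If $|E|<\pi b_0T/4$, subharmonicity gives

$$\log\Phi(T/2)\le(B-B'b_0/2)T^{1/s}\le-2BT^{1/s},$$

which is false. Taking $T=(L/B')^s$ proves C1($s$) for $L\ge B'$. Continuity of $\varphi$ at $0$ covers the remaining $L$. ∎

**Proof of Theorem 3** (i) We have

$$P(Y>\omega-2\delta)\ge P(X\in A(\delta))\,\bar F(\omega-\delta)\ge c\delta^{a+\gamma}.$$

Take $\delta=C(\log n/n)^{1/(a+\gamma)}$. With probability at least $1-n^{-2}$, at least $r$ responses exceed $\omega-2\delta$. Their design points all lie in $A(2\delta)$, so $|\hat x_0(r)-x_0|\le(2K\delta)^{1/\tau}$.

(ii) Here $x_0=0$. Suppose that $y_n$ and $\delta\le1$ satisfy

$$P(Y>y_n)\le1/n,\qquad\bar F(y+\delta)\ge c_0\bar F(y)\quad(y\le y_n). \tag{14}$$

Let $S=[0,t]^d$ with $t=c\delta^{1/\tau}$. For $y\le y_n$,

$$P(X\in S,Y>y)\le g_1t^d\bar F(y),\qquad P(Y>y)\ge g_0c_0\delta^{d/\tau}\bar F(y).$$

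For small $c$, the first probability is at most $1/64$ of the second.

The law of $Y$ is continuous, so we can choose $y\in[-\infty,y_n]$ with $nP(Y>y)=\min(8r,n)$. By Chebyshev's inequality, at least $r$ responses exceed $y$ with probability at least $3/4$. By Markov's inequality, fewer than $r/2$ of the responses exceeding $y$ come from $S$, with probability at least $3/4$. On both events, at least half of the best $r$ points lie outside $S$. All coordinates are nonnegative, so $|\hat x_0(r)|\ge t/(2d)$.

It remains to verify (14).

(a) We have $\bar F(\omega-u)\asymp\min(u,1)^{\beta(\omega)}$ and $P(Y>\omega-u)\le Cu^{d/\tau+\beta(\omega)}$. Take $\delta=cn^{-1/(d/\tau+\beta(\omega))}$ and $y_n=\omega-2\delta$.

(b) Take $y_n=C(\log n)^{1/q}$ and $\delta=(\log n)^{-s}$. Lemma 5 gives C1($s$). Since $\Gamma(L)\ge L^{1+s}$ for large $L$, we have $v_n=o(t_n)$.

(c) Take $\delta=1$ and any sufficiently large $y_n$. ∎

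## 2 Examples

Conditions C1($s$) and C2($s$), with $s>0$, both hold if $\varepsilon$ has a finite absolute moment of some order $b>0$ and

$$c\exp(-C|t|^{1/s})\le|\varphi(t)|\le C\exp(-c|t|^{1/s}).$$

Condition C1 is immediate. For C2, convolve $f$ with $TV(T\,\cdot)$, where $T\ge1$ and $V$ has a smooth Fourier transform equal to $1$ on $[-1,1]$ and $0$ outside $[-2,2]$. The uniform error is at most $\epsilon=C\exp(-cT^{1/s})$. The $L^1$ error is then at most $2R\epsilon+CR^{-b}$ for any $R\ge1$, and we take $R=\epsilon^{-1/2}$.

This gives $s=1/2$ for normal errors, $s=1/\alpha$ for $\alpha$-stable errors, and $s=1$ for Student and logistic errors. The Fejér density satisfies C1($0$) and C2($0$). So the bound that Theorem 1 gives for all $F$ cannot be improved in general: it is sharp for normal errors when $M<\infty$, and for Fejér errors when $M=\infty$.

Table 1 lists the results for a quadratic peak on an interval. For a given $M$, the same estimator $\hat x_n$ attains every rate in the middle column.

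**Table 1** Rates for $d=1$, $\tau=2$, $a=1/2$. Negative statements about BRPA hold for every choice of $r=r_n$.

| Error law | Optimal rate | BRPA |
|---|---|---|
| Uniform | $(\log n/n)^{1/3}$ | optimal |
| Symmetric triangular | $(\log n/n)^{1/5}$ | optimal |
| Density $2(1-y)$ on $[0,1]$ | $(\log n/n)^{1/3}$ | no better than $n^{-1/5}$ |
| Exponential | $(\log n/n)^{1/3}$ | inconsistent |
| Laplace | $(\log n/n)^{1/7}$ | inconsistent |
| Cauchy, Student, logistic | $1/\log n$ | inconsistent |
| Normal, $M<\infty$ | $\log\log n/\log n$ | no better than $(\log n)^{-1/4}$ |
| Normal, $M=\infty$ | $(\log n)^{-3/4}$ | no better than $(\log n)^{-1/4}$ |

No new simulations are reported here. The experiment in [8] uses a quadratic peak and uniform errors, though with a normal design. When $n$ is multiplied by four, its mean absolute errors shrink by factors of $0.64$ and $0.63$. This agrees with the exponent in the first row, since $4^{-1/3}\approx0.63$.
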